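# The functional k-nearest neighbors conditional mode estimate keeps its limit law when the index is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the k-nearest neighbors (k-NN) local linear estimator of the conditional mode in the single functional index model, with an unknown index. We assume a square integrable regressor, an identifiable index variable having a density, and a smooth conditional density. No smoothness of the index and no rate of eigenvalue decay is required. For a range of smoothing parameters that includes those giving the rate $n^{1/4}$, a cross-fitted estimator is asymptotically equivalent to the one that uses the true index. It therefore has the same normal limit, bias and variance. The equivalence holds in measure over the regular evaluation points. For centered Gaussian regressors, under a nonzero correlation condition, it holds at almost every regular point with an index estimator in closed form. Under these hypotheses no estimator can be guaranteed a faster rate, nor any rate at every point.

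**Keywords:** Conditional mode, Functional data, k-Nearest Neighbors, Local linear estimation, Single functional index model, Estimated index, Asymptotic normality.

## 1. Introduction

The conditional mode is a natural predictor when the law of a response is skewed or has heavy tails. When the regressor $X$ is a curve, the single functional index model of Ferraty et al. [14] makes its estimation tractable: the response depends on $X$ only through one projection $\langle\theta,X\rangle$.

Limit laws for kernel modes are classical (see Eddy [13]). For functional regressors, Bouanani et al. [4] treated the local linear estimator. In the single index model, Akkal et al. [2] and Allal et al. [3] treated kernel estimators. Our starting point is Theorem 4.1 of Bouanani and Mohammedi [5], on the asymptotic normality of the k-NN local linear estimator. These single index limit laws concern statistics computed with the true $\theta$, which is unknown in practice.

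In finite dimension the index can be estimated at the rate $\sqrt n$, and its estimation then has no first order effect (Hall and Yao [15]; see Saidi and Kuchibhotla [21] for a recent limit theorem for a conditional mean). In a Hilbert space, estimating $\theta$ is an ill-posed problem. Ait-Saïdi et al. [1] and Novo et al. [20] select the index by cross-validation from a finite set. Chen et al. [8] obtain polynomial rates for the regression function under regularity conditions on the index and the design; see also Jiang et al. [16]. The general theory of generated covariates (Mammen et al. [19]) requires a uniform rate for the estimated covariate. We know of no limit law for the conditional mode with an estimated infinite-dimensional index.

We prove that, for a smooth and identifiable model and suitable smoothing parameters, not knowing the index costs nothing asymptotically. The direction $\theta$ may be any unit vector, and the only moment required is $\mathbb E\|X\|^2$. The limit law includes the bias and reaches the rate $n^{1/4}$. By comparison, with Lipschitz exponents and a positive index density, the bandwidth condition of [5] only allows normings $o(n^{1/6})$. Our result holds outside a set of regular evaluation points whose probability tends to zero. We show that an exceptional set is unavoidable and that $n^{1/4}$ cannot be improved.

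The proof uses no rate of convergence for the estimated index itself. We show instead that the estimated projection is locally within $o(n^{-1/4})$ of a *smooth reparametrization* of the true one. This reparametrization tends to the identity, at no specified speed, and k-NN local linear weights are asymptotically insensitive to it.

Several tools are borrowed. Least squares on the conditional distribution function is used in [15] and by Chiang and Huang [10]. Cross-fitting is as in Chernozhukov et al. [9]. That a Donsker property gives an error $o_P(n^{-1/4})$ is a known principle; see van der Laan [22]. The covering argument is that of Devroye and Wagner [12].

Section 2 defines the estimators and Section 3 lists the hypotheses. The results are in Section 4 and are illustrated in Section 5. Section 6 contains the remaining proofs, and Section 7 concludes.

## 2. Model and estimator

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathfrak F\times\mathbb R$, where $\mathfrak F$ is a separable Hilbert space. Let $P_X$ be the law of $X$. For a unit vector $\theta$, put $Z=\langle\theta,X\rangle$ and $Z_i=\langle\theta,X_i\rangle$. We assume that $Y$ has conditional density $g(\cdot|Z)$ given $X$. Here $g(\cdot|z)$ is a density for each real $z$, with distribution function $G(\cdot|z)$.

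Fix a closed interval $S$, possibly $\mathbb R$. The conditional mode $\mu(x)$ is the maximizer of $g(\cdot|\langle\theta,x\rangle)$ over $S$.

**The weights.** Take a point $x$, a set $I\subset\{1,\dots,n\}$, a direction $u$ and an integer $k_I$. Put $D_i=\langle u,X_i-x\rangle$ for $i\in I$. The *neighbors* are the $k_I$ indices with the smallest $|D_i|$, ties being broken by index. Let $H$ be the largest $|D_i|$ among them, and $V_i=D_i/H$. Put $K_i=K(|V_i|)$ for neighbors and $K_i=0$ otherwise. Define
$$
s_a=\frac1{k_I}\sum_{i\in I}K_iV_i^a,\qquad w_i=\frac{K_i\,(s_2-s_1V_i)}{s_0s_2-s_1^2}.
$$
If a denominator vanishes, the weights are set to zero. Otherwise
$$
\sum_{i\in I}w_i=k_I,\qquad \sum_{i\in I}w_iD_i=0. \tag{2.1}
$$
Multiplying $u$ by a nonzero constant does not change the weights. Given weights for all observations, the density estimator is
$$
\widehat g(y)=\frac1{kh}\sum_{i=1}^n w_i\,L\Big(\frac{y-Y_i}{h}\Big). \tag{2.2}
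$$

**Known index.** Take $I=\{1,\dots,n\}$, $u=\theta$ and $k_I=k$. Let $\widetilde\mu(x)$ be a measurable maximizer of (2.2) over $S$. This is the estimator of [5], with $L=\delta^{(1)}$ and the signed locating function $\langle\theta,X_i-x\rangle$.

**Unknown index.** For simplicity let $n$ and $k$ be even, and split the sample into two halves. On each half $I$, compute the weights with $k_I=k/2$ and with a direction $\widehat\theta$ estimated from the other half. Let $\widehat\mu(x)$ be a measurable maximizer of the resulting function (2.2) over $S$.

It remains to define $\widehat\theta$. Let $(q_j)_{j\ge1}$ enumerate the rationals, and put
$$
T(y)=(\mathbf 1_{\{y\le q_j\}})_{j\ge1},\qquad F(z)=(G(q_j|z))_{j\geq1},\qquad \|v\|_*^2=\sum_{j\ge1}2^{-j}v_j^2 .
$$
Then $\mathbb E[T(Y)|X]=F(Z)$, and $F(z)$ determines the law $G(\cdot|z)$. For a sequence $f=(f_j)$ of $C^2$ functions on $\mathbb R$, let $N(f)$ be the smallest common bound for all $|f_j|$, $|f_j'|$, $|f_j''|$ and the Lipschitz constants of all $f_j''$. Define the loss
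$$
\varrho_{u,f}(x,y)=\omega(x)\,\|T(y)-f(\langle u,x\rangle)\|_*^2,\qquad \omega(x)=(1+\|x\|)^{-2}.
$$
With $n'=n/2$, let $(\widehat\theta,\widehat f)$ be a measurable minimizer, up to $o(n^{-1/2})$, of
$$
\frac1{n'}\sum_{i\notin I}\varrho_{u,f}(X_i,Y_i)+\frac{N(f)^3}{\sqrt{n'}},\qquad \|u\|\le1,\quad N(f)<\infty. \tag{2.3}
$$
This criterion involves no unknown constant.

## 3. Hypotheses and notations

Put $r=k/n$ and $a_n=\sqrt{kh^3}$. The letter $C$ denotes constants that do not depend on $n$.

**(H1) On the regressor.** $\mathbb E\|X\|^2<\infty$, and $Z$ has a Lebesgue density $p$.

**(H2) On the conditional law.** The function $g$ and its partial derivatives of total order at most 3 are bounded and continuous on $\mathbb R^2$. The derivatives $\partial_z^aG$, $a\le3$, exist and are bounded. In particular $N(F)<\infty$.

**(H3) On identifiability.** If $f(\langle u,X\rangle)=F(Z)$ a.s. with $N(f)<\infty$, then $\langle u,X\rangle$ is a.s. an affine function of $Z$.

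**(H4) On the kernels.** $K$ is continuous, nonnegative and not identically zero on $[0,1]$, and vanishes on $(1,\infty)$. $L$ is a compactly supported $C^2$ density, $L''$ is Lipschitz, and $\int tL(t)\,dt=0$.

**(H5) On the smoothing parameters.**

- (i) $h\to0$, $r\to0$ and $\liminf k/n^{3/4}>0$.
- (ii) $kh^5\to\infty$ and $a_n(r^2+h^2)=O(1)$.

With $t=\max(r,h)$ we have $a_n^2\le nt^4$ and $a_n^2\le Ct^{-4}$. Hence
$$
a_n=O(n^{1/4}). \tag{3.1}
$$

A point $x$, with $z=\langle\theta,x\rangle$, is called **regular** if the following hold.

- **(R1)** $z$ is a Lebesgue point of $p$, and $p(z)>0$.
- **(R2)** The maximizer $\mu=\mu(x)$ is unique and interior to $S$, and $\kappa=-\partial_y^2g(\mu|z)>0$.
- **(R3)** $F'(z)\ne0$. Moreover, for each $\eta>0$ there is $\delta>0$ such that $\|F(z')-F(z)\|_*<\delta$ implies $F(z')=F(z+s)$ for some $|s|<\eta$.

Condition (R3) does not require $F$ to be injective. Throughout, $\mathcal X$ is a nonempty Borel set of regular points. Section 5 gives models in which one can take $P_X(\mathcal X)=1$.

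Put $M_j=\int_0^1K^j$ and $H_*=r/(2p(z))$. Put also $c_K=M_1^{-1}\int_0^1t^2K(t)\,dt$ and $c_L=\int t^2L(t)\,dt$. The bias and variance are
$$
B_n(x)=\frac{c_KH_*^2\,\partial_y\partial_z^2g(\mu|z)+c_Lh^2\,\partial_y^3g(\mu|z)}{2\kappa},\qquad
\sigma^2(x)=\frac{M_2\,g(\mu|z)}{M_1^2\,\kappa^2}\int (L')^2 .
$$
We write $\Phi$ for the standard normal distribution function.

## 4. Main Results

Part (i) of the first theorem is the known-index benchmark, and is of a standard type. Part (ii) is the main result.

**Theorem 4.1.** *Assume (H1)–(H5).*

*(i) At every regular point $x$,*
$$
a_n\big(\widetilde\mu(x)-\mu(x)-B_n(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(x)).
$$

*(ii) For every $\eta>0$,*
$$
\int_{\mathcal X}\mathbb P\big(a_n|\widehat\mu(x)-\widetilde\mu(x)|>\eta\big)\,P_X(dx)\longrightarrow0 .
$$
*Moreover,*
$$
\int_{\mathcal X}\sup_t\Big|\mathbb P\Big(\frac{a_n(\widehat\mu(x)-\mu(x)-B_n(x))}{\sigma(x)}\le t\Big)-\Phi(t)\Big|\,P_X(dx)\longrightarrow0 .
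$$

Let $\widehat\sigma(x)$ be obtained from $\sigma(x)$ by replacing $g(\mu|z)$ with $\widehat g(\widehat\mu)$ and $\kappa$ with $-\widehat g''(\widehat\mu)$. Set it to 1 if the result is not a positive number.

**Corollary 4.1.** *Assume (H1)–(H5) and $a_n(r^2+h^2)\to0$. Then the probability that*
$$
\widehat\mu(x)\pm\Phi^{-1}(1-\alpha/2)\,\widehat\sigma(x)/a_n
$$
*covers $\mu(x)$ tends to $1-\alpha$ in $P_X$-measure on $\mathcal X$.*

For Gaussian regressors, ridge regression can replace (2.3), and the conclusion holds at fixed points.

**Theorem 4.2.** *Assume (H1), (H2), (H4) and (H5), and let $X$ be centered Gaussian. Let $\tau$ be a bounded Borel function with $\mathbb E[\tau(Y)Z]\neq0$. In the definition of $\widehat\mu$, take*
$$
\widehat\theta=\Big(\frac1{n'}\sum_{i\notin I}X_i\otimes X_i+\frac{\mathrm{Id}}{\sqrt{n'}}\Big)^{-1}\frac1{n'}\sum_{i\notin I}\tau(Y_i)X_i .
$$
*Then, for $P_X$-almost every $x\in\mathcal X$,*
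$$
a_n(\widehat\mu(x)-\widetilde\mu(x))\xrightarrow{\mathcal P}0,\qquad a_n\big(\widehat\mu(x)-\mu(x)-B_n(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(x)).
$$

The last theorem shows that neither the rate nor the presence of an exceptional set can be improved. Consider the models
$$
Y=\langle\beta,X\rangle+\varepsilon,\qquad \beta\in\mathfrak F\setminus\{0\},\qquad S=\mathbb R, \tag{4.1}
$$
where $X$ is centered Gaussian with full support and $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$. They satisfy (H1)–(H3), and every point is regular (Section 5.2).

**Theorem 4.3.** *Let $\mathfrak F$ be infinite-dimensional, and let $X_0$ be a copy of $X$ independent of the sample.*

*(i) If $b_n/n^{1/4}\to\infty$, there is a law of $X$ as in (4.1) with the following property. For every sequence of estimators $\check\mu_n$, there is a fixed $\beta$ such that $b_n|\check\mu_n(X_0)-\mu(X_0)|\to\infty$ in probability along a subsequence.*

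*(ii) If $b_n\to\infty$, there are such a law and a fixed point $x$ for which the same holds with $x$ in place of $X_0$.*

If $\theta=\beta/\|\beta\|$ is known in (4.1), simple linear regression estimates $\mu(x)$ at the rate $\sqrt n$. So knowledge of the index does matter at rates beyond $n^{1/4}$. For rates at a fixed point in the linear model under decay conditions, see Cai and Hall [7].

**Proof of Theorem 4.1 and Corollary 4.1.** Consider one of the sets $I$, with its direction $u$. We use pairs $(U,\widehat F)$ that depend only on the data outside $I$. Here $U(v)=(\langle u,v\rangle-b)/c$ with $c\ne0$, and $N(\widehat F)<\infty$. Put
$$
e(v)=\|\widehat F(U(v))-F(\langle\theta,v\rangle)\|_*,\qquad \Delta(v)=|U(v)-\langle\theta,v\rangle|+n^{1/4}e(v).
$$
Let $\mathbb E_0$ and $\mathbb P_0$ denote integration over $X$ with $(U,\widehat F)$ held fixed. We call $I$ *admissible at $x$* if some such pair satisfies the following, all limits being in probability.

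- **(A1)** $N(\widehat F)=O_P(1)$, and $\|\widehat F^{(a)}(z)-F^{(a)}(z)\|_*\to0$ for $a=1,2$.
- **(A2)** $\Delta(x)\to0$ and, for every integer $M\geq1$,
$$
\mathbb E_0\big[\Delta(X)\,\big|\,|U(X)-U(x)|\le Mr\big]\to0,\qquad \mathbb E_0\big[\Delta(X)\,\big|\,|Z-z|\le Mr\big]\to0 .
$$

A conditional expectation given a null event is read as zero. Finally, define
$$
w_i^*=\frac1{M_1}K\Big(\frac{|Z_i-z|}{H_*}\Big),\qquad m_I(y)=\frac1{k_I}\sum_{i\in I}w_i\int L(t)\,g(y-ht|Z_i)\,dt,
$$
$$
\xi_i=L'\Big(\frac{\mu-Y_i}h\Big)-\mathbb E\Big[L'\Big(\frac{\mu-Y_i}h\Big)\Big|X_i\Big],\qquad \Sigma_n=\frac1{\kappa\sqrt{kh}}\sum_{i=1}^nw_i^*\xi_i .
$$
We need five lemmas, which are proved in the Appendix. Hypotheses (H1), (H2), (H4) and (H5)(i) are in force in all of them.

**Lemma 4.1.** *Under (H3), the estimator (2.3) has a pair $(U,\widehat F)$ such that $\mathbb E_0\Delta(X)\to0$ in probability and (A1) holds at every $z$ in the support of $Z$.*

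**Lemma 4.2.** *Suppose $\mathbb E_0\Delta(X)\to0$ in probability. Then every subsequence has a further subsequence along which (A2) holds for $P_X$-almost every $x$.*

**Lemma 4.3.** *Let $I$ be admissible at a regular point $x$, and scale the direction so that $D_i=U(X_i)-U(x)$. With probability tending to one, (2.1) holds and $\max_{i\in I}|w_i|\le C$. Moreover $H/H_*\to1$ in probability, and*
$$
\sum_{i\in I}(w_i-w_i^*)^2=o_P(k),\qquad \frac1{k_I}\sum_{i\in I}w_iD_i^2=c_KH_*^2+o_P(r^2),
$$
$$
\sum_{i\text{ neighbor}}\big(e(X_i)+e(x)\big)=o_P(kn^{-1/4}).
$$

**Lemma 4.4.** *Under the conditions of Lemma 4.3, $\sup_y|m_I^{(a)}(y)-\partial_y^ag(y|z)|\to0$ in probability for $a=0,1,2$, and*
$$
m_I'(\mu)=\kappa B_n(x)+o_P(r^2+h^2+n^{-1/4}).
$$

**Lemma 4.5.** *Assume also (H5)(ii). Let $x$ be regular, and let each set $I$ used in (2.2) be admissible at $x$. Then the maximizer $\bar\mu$ of (2.2) satisfies*
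$$
a_n(\bar\mu-\mu-B_n(x))=\Sigma_n+o_P(1),\qquad \Sigma_n\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(x)).
$$
*Also, $\widehat g(\bar\mu)\to g(\mu|z)$ and $\widehat g''(\bar\mu)\to-\kappa$ in probability.*

With the true index, the full sample is admissible at every $x$: take $U=\langle\theta,\cdot\rangle$ and $\widehat F=F$, so that $\Delta=0$. Lemma 4.5 gives (i).

Now take any subsequence. By Lemmas 4.1 and 4.2, it has a further subsequence along which both halves are admissible at almost every $x\in\mathcal X$. At such a point, Lemma 4.5 applies to $\widehat\mu$ and $\widetilde\mu$ with the same $\Sigma_n$. So both integrands in (ii) tend to zero, and so do the integrals, by dominated convergence. The first subsequence was arbitrary, which proves (ii). The same argument, with Slutsky's lemma and $a_nB_n(x)\to0$, proves the corollary. □

## 5. Examples

### 5.1. On the smoothing parameters

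The choice $k\asymp n^{7/8}$, $h\asymp n^{-1/8}$ satisfies (H5) and gives $a_n\asymp n^{1/4}$. Dividing both parameters by $\log n$ gives a choice to which Corollary 4.1 applies.

The lower bound on $k$ in (H5)(i) only excludes slow rates. Indeed (H5)(ii) gives $kh^7=O(1)$, hence $a_n=O(k^{2/7})$. The bound is therefore automatic when $a_n\ge n^{3/14}$.

The condition $kh^5\to\infty$ does not appear in [5], but it cannot be dropped. At a nondegenerate mode, the Hölder exponent $b_2$ of [5] is at most 1, so the condition $a_nh^{b_2}\to0$ imposed there forces $kh^5\to0$. The stated normal limit can then fail.

For example, take $k\sim n^{3/4}$ and $h=n^{-1/5}$, so that $a_n\sim n^{3/40}$ and $a_n(r+h)\to0$. Here $kh^2\to\infty$, and Lemma 4.4 gives $m_I'(\mu)=o_P(h)$. Inequality (6.8) below, with $J=\lceil n^{1/10}\rceil$, gives $\widetilde\mu-\mu=O_P(n^{-1/10})$. Thus $a_n(\widetilde\mu-\mu)\to0$ in probability. For this reason we prove Theorem 4.1(i) directly and use no result of [5].

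### 5.2. On the single functional index model

*If the support of $X$ is convex, then (H3) follows from (H1), (H2) and the existence of a regular point* (compare Lin and Kulasekera [18]). This covers all Gaussian laws and all laws with full support.

To see this, suppose $f(\langle u,X\rangle)=F(Z)$ a.s. Let $\mathcal C$ be the image of the support under $v\mapsto(\langle\theta,v\rangle,\langle u,v\rangle)$. It is convex, and by continuity $F(s)=f(t)$ for $(s,t)\in\mathcal C$. If $\mathcal C$ had interior points, $F'$ would vanish on the first projection of its interior, and hence on the support of $Z$. This contradicts (R1) and (R3). So $\mathcal C$ lies in a line, which is not vertical because $Z$ has a density.

Next let $Y=\rho(Z)+\varepsilon$ and $S=\mathbb R$, with $\varepsilon$ standard normal and independent of $X$. If $\rho',\rho'',\rho'''$ are bounded and continuous, then (H2) and (R2) hold. Condition (R3) holds wherever $\rho'(z)\ne0$. Indeed $F(z')\to F(z)$ forces $\rho(z')\to\rho(z)$, and $\rho$ maps neighborhoods of $z$ onto neighborhoods of $\rho(z)$. Under (H1), condition (R1) holds almost surely. So almost every point is regular if $\rho'(Z)\ne0$ a.s. The link need not be monotone; $\rho=\cos$ is allowed.

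## 6. Appendix

Let $\mathbb G_n$ denote the empirical process. We use two standard facts.

**(T1)** (Symmetrization and contraction; [17], Lemma 6.3 and Theorem 4.12.) Let $\epsilon_i$ be independent random signs. For a bounded separable class of functions $\phi$,
$$
\mathbb E\sup_\phi|\mathbb G_n\phi|^2\le\frac4n\,\mathbb E\sup_\phi\Big|\sum_i\epsilon_i\phi(X_i,Y_i)\Big|^2 .
$$
If the $\varphi_i$ are 1-Lipschitz and vanish at 0, and $A\subset\mathbb R^n$ is bounded, then $\mathbb E\sup_{t\in A}|\sum\epsilon_i\varphi_i(t_i)|^2\le4\,\mathbb E\sup_{t\in A}|\sum\epsilon_it_i|^2$.

**(T2)** If $\zeta$ is a square integrable random element of $\mathfrak F$, then $\{\langle u,\zeta\rangle:\|u\|\le1\}$ is a Donsker class, by the Hilbert space central limit theorem. The positive parts of a uniformly bounded Donsker class form a Donsker class ([23], Theorem 2.10.6). On a Donsker class, $\mathbb G_n$ is asymptotically equicontinuous for the $L^2$ distance.

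### Proof of Lemma 4.1

In this proof we write $n$ for $n'$.

*Step 1: compactness.* Let $\mathcal K_R=\{(u,f):\|u\|\le1,\ N(f)\le R\}$. Give $u$ the weak topology, and each $f_j$ the topology of $C^2$ convergence on compact sets. By weak compactness of the ball and the Arzelà–Ascoli theorem, $\mathcal K_R$ is compact and metrizable.

By dominated convergence, the map $u\mapsto\langle u,X\rangle\in L^2$ is continuous on $\mathcal K_R$. So is
$$
\mathcal E(u,f)=\mathbb E\big[\omega(X)\|f(\langle u,X\rangle)-F(Z)\|_*^2\big]=\mathbb E\varrho_{u,f}-\mathbb E\varrho_{\theta,F}.
$$
If $\mathcal E(u,f)=0$, then $\varrho_{u,f}(x,y)=\varrho_{\theta,F}(x,y)$ for all $y$ and all $x$ in the support of $X$.

*Step 2: the empirical process.* Put $T_0=1$. For $j\ge0$ and $t\ge0$, let
$$
W_j(t,u)=\mathbb G_n\big[T_j(Y)\,\omega(X)\,(\langle u,X\rangle-t)_+\big].
$$
The function in brackets vanishes when $\|X\|\le t$. Apply (T1) with $t_i=\omega(X_i)\mathbf 1_{\{\|X_i\|>t\}}\langle u,X_i\rangle$ and $\varphi_i(s)=T_j(Y_i)(s-\omega(X_i)t)_+$. This gives
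$$
\mathbb E\sup_{\|u\|\le1}W_j(t,u)^2\le16\,\mathbb E\big[\omega(X)^2\|X\|^2;\|X\|>t\big]\le\frac{16\,\mathbb P(\|X\|>t)}{(1+t)^2}\le\frac C{(1+t)^{4}}. \tag{6.1}
$$
For a real function $\varphi\in C^2$, Taylor's formula with integral remainder gives
$$
\begin{aligned}
\mathbb G_n[T_j\,\omega\,\varphi(\langle u,X\rangle)]={}&\varphi(0)\,\mathbb G_n[T_j\omega]+\varphi'(0)\{W_j(0,u)-W_j(0,-u)\}\\
&+\int_0^\infty\{\varphi''(t)W_j(t,u)+\varphi''(-t)W_j(t,-u)\}\,dt .
\end{aligned}\tag{6.2}
$$
Now
$$
\varrho_{u,f}=\sum_{j\ge1}2^{-j}\omega\,\{T_j-2T_jf_j(\langle u,X\rangle)+T_0f_j^2(\langle u,X\rangle)\}.
$$
Apply (6.2) to $\varphi=f_j$ and $\varphi=f_j^2$, and use (6.1). We obtain random variables $\Xi_n$ with $\mathbb E\Xi_n\le C$ such that
$$
|\mathbb G_n\varrho_{u,f}|\le(1+N(f))^2\,\Xi_n\quad\text{for all }(u,f). \tag{6.3}
$$

Next fix $R$ and a sequence $\delta_n\to0$. Let $\sup_{\delta_n}$ denote the supremum over pairs $(u,f),(\bar u,\bar f)\in\mathcal K_R$ at distance at most $\delta_n$. We claim that
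$$
\mathbb E\sup\nolimits_{\delta_n}|\mathbb G_n(\varrho_{u,f}-\varrho_{\bar u,\bar f})|\to0. \tag{6.4}
$$
Fix $j$ and $t$. By Step 1 and (T2), $\sup_{\delta_n}|W_j(t,\pm u)-W_j(t,\pm\bar u)|\to0$ in probability. By (6.1) it also tends to zero in mean. By uniform continuity on $\mathcal K_R$, we have $\sup_{\delta_n}|f_j^{(a)}(\pm t)-\bar f_j^{(a)}(\pm t)|\to0$ for $a\le2$, and likewise for $f_j^2$.

Insert these limits in (6.2). The expected integrands are bounded by $C2^{-j}(1+t)^{-2}$, so dominated convergence in $(j,t)$ proves (6.4).

*Step 3: the excess risk.* Let $R_0$ be the minimum of $N(f)$ over $\{\mathcal E=0\}$. It is attained, by Step 1. Comparing $(\widehat\theta,\widehat f)$ with a pair that attains it, we get
$$
\sqrt n\,\mathcal E(\widehat\theta,\widehat f)+N(\widehat f)^3\le R_0^3-\mathbb G_n(\varrho_{\widehat\theta,\widehat f}-\varrho_{\theta,F})+o(1). \tag{6.5}
$$
Together with (6.3), this gives $N(\widehat f)=O_P(1)$, and then $\mathcal E(\widehat\theta,\widehat f)=O_P(n^{-1/2})$.

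Fix $R\ge R_0$ and put $\mathcal K_R^0=\mathcal K_R\cap\{\mathcal E=0\}$. On the event $N(\widehat f)\le R$, compactness shows that the distance from $(\widehat\theta,\widehat f)$ to $\mathcal K_R^0$ is $o_P(1)$. Since $R$ is arbitrary, (6.4) and Step 1 show that the empirical process term in (6.5) is $o_P(1)$.

For each $R<R_0$, the function $\mathcal E$ has a positive minimum on $\mathcal K_R$. Hence $N(\widehat f)\ge R_0-o_P(1)$. Returning to (6.5), we conclude that
$$
\mathcal E(\widehat\theta,\widehat f)=o_P(n^{-1/2}).
$$

*Step 4: normalization.* Let $c(u)Z+b(u)$ be the least squares regression of $\langle u,X\rangle$ on $Z$. The functions $c(u)$, $b(u)$ and $\mathbb E|\langle u,X\rangle-c(u)Z-b(u)|$ are continuous on $\mathcal K_R$. On $\mathcal K_R^0$ the last one vanishes, by (H3). Also $c\neq0$ there, since the existence of a regular point makes $F(Z)$ nonconstant. By compactness, $|c|$ is bounded away from zero near $\mathcal K_R^0$.

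Take $b=b(\widehat\theta)$ and $c=c(\widehat\theta)$, replacing $c$ by 1 if it is zero. Then $c$ and $1/c$ are $O_P(1)$. Put $U=(\langle\widehat\theta,\cdot\rangle-b)/c$ and $\widehat F(s)=\widehat f(cs+b)$. We obtain $N(\widehat F)=O_P(1)$ and $\mathbb E_0|U(X)-Z|=o_P(1)$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_0e(X)\le\big\{\mathcal E(\widehat\theta,\widehat f)\,\mathbb E(1+\|X\|)^2\big\}^{1/2}=o_P(n^{-1/4}).
$$
Thus $\mathbb E_0\Delta(X)=o_P(1)$.

Finally,
$$
\mathbb E_0\|\widehat F(Z)-F(Z)\|_*\le N(\widehat F)\,\mathbb E_0|U(X)-Z|+\mathbb E_0e(X)=o_P(1).
$$
On each compact set $\{N(f)\le R\}$, the continuous function $f\mapsto\mathbb E\|f(Z)-F(Z)\|_*$ vanishes only if $f=F$ on the support of $Z$. This support has no isolated point, so in that case $f'=F'$ and $f''=F''$ on it as well. Compactness now gives (A1). □

### Proof of Lemma 4.2

For any probability $Q$ on $\mathbb R$, any real $s$ and any $d>0$,
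$$
\int\frac{\mathbf 1_{\{|s-t|\le d\}}}{Q[t-d,t+d]}\,Q(dt)\le2 .
$$
Indeed, the denominator is at least $Q[s,s+d]$ for $t\in[s,s+d]$, and at least $Q[s-d,s]$ for $t\in[s-d,s]$.

Apply this to the laws of $U(X)$ and $Z$, and use Fubini's theorem. Each quantity $A_n(x)$ in (A2) then satisfies $\int A_n\,dP_X\le2\,\mathbb E_0\Delta(X)$. Hence
$$
\int\mathbb E[A_n(x)\wedge1]\,P_X(dx)\le\mathbb E[1\wedge2\,\mathbb E_0\Delta(X)]\to0 .
$$
Along a further subsequence, the integrand tends to zero for almost every $x$. A diagonal argument handles the countably many quantities in (A2). □

### Proof of Lemma 4.3

For $v\in\mathfrak F$, write $D(v)=U(v)-U(x)$, $D^0(v)=\langle\theta,v\rangle-z$ and $\bar e(v)=e(v)+e(x)$. By the triangle inequality,
$$
\big\|\{F(z+D^0)-F(z)\}-\{\widehat F(U(x)+D)-\widehat F(U(x))\}\big\|_*\le\bar e. \tag{6.6}
$$
Let $\Lambda=\langle\,\cdot\,,F'(z)\rangle_*/\|F'(z)\|_*^2$, and define the real functions
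$$
\chi(s)=\Lambda\{F(z+s)-F(z)\},\qquad \widehat\chi(s)=\Lambda\{\widehat F(U(x)+s)-\widehat F(U(x))\}.
$$
Both vanish at 0, and $\chi'(0)=1$. Since $U(x)\to z$, (A1) gives $\widehat\chi'(0)\to1$ and $\widehat\chi''(0)\to\chi''(0)$ in probability. The supremum of $|\widehat\chi''|$ and the Lipschitz constant of $\widehat\chi''$ are $O_P(1)$.

*Step 1: the two distances nearly agree.* Fix an integer $M\geq 1/p(z)$, so that $Mr\ge2H_*$. Choose $\zeta_n\to0$ so slowly that the three quantities in (A2) are $o_P(\zeta_n)$. Put
$$
A=\{v:\min(|D(v)|,|D^0(v)|)\le Mr\},\qquad A'=\{v\in A:\Delta(v)\le\zeta_n\}.
$$
The following bounds are uniform on $A'$. First, $|D-D^0|\le\zeta_n+\Delta(x)$, so $D$ and $D^0$ are both $o_P(1)$. Hence $\chi(D^0)=D^0(1+o_P(1))$ and $\widehat\chi(D)=D(1+o_P(1))$. Second, (6.6) and (H5)(i) give
$$
|\chi(D^0)-\widehat\chi(D)|\le C\bar e=o_P(n^{-1/4})=o_P(r).
$$
Since $|D|+|D^0|\le2Mr+|D-D^0|$, it follows that
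$$
\sup_{A'}|D-D^0|=o_P(r). \tag{6.7}
$$

*Step 2: there are few exceptions.* By (6.7), (A2) and Markov's inequality, with probability tending to one,
$$
\mathbb P_0(|D(X)|\le Mr)\le o_P(1)\,\mathbb P_0(|D(X)|\le Mr)+\mathbb P(|Z-z|\le(M+1)r).
$$
The last term is $O(r)$ by (R1). Hence $\mathbb P_0(X\in A)=O_P(r)$, and (A2) gives $\mathbb E_0[\Delta(X);X\in A]=o_P(\zeta_nr)$.

The observations in $I$ are independent of $(U,\widehat F)$, and $|I|r=k_I$. By the conditional Markov inequality, $O_P(k)$ of them lie in $A$, and
$$
\sum_{i\in I:\,X_i\in A}\Delta(X_i)=o_P(\zeta_nk).
$$
In particular only $o_P(k)$ of them lie in $A\setminus A'$.

*Step 3: the weights.* Put $V_i^*=(Z_i-z)/H_*$. For a bounded measurable $\varphi$ with compact support,
$$
\frac1{k_I}\sum_{i\in I}\varphi(V_i^*)\xrightarrow{\mathcal P}\frac12\int\varphi .
$$
Indeed, the mean converges by (R1), and the variance is $O(1/k)$. With Steps 1 and 2, this gives $k_I^{-1}\#\{i\in I:|D_i|\le tH_*\}\to t$ for $0<t<2$. Therefore $H/H_*\to1$. With probability tending to one all neighbors lie in $A$, so the last assertion of the lemma follows from Step 2 and $\Delta(x)\to0$.

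Fix $\eta\in(0,1)$. Among the indices with $X_i\in A$, discard those with $X_i\notin A'$ or $||V_i^*|-1|\le\eta$. There are at most $(2\eta+o_P(1))k_I$ of these. For the others, $V_i-V_i^*\to0$ uniformly. With probability tending to one, such an index is therefore a neighbor exactly when $|V_i^*|<1$. Since $K$ is bounded and uniformly continuous on $[0,1]$, and $\eta$ is arbitrary,
$$
\sum_{i\in I}\big|K_iV_i^a-K(|V_i^*|)(V_i^*)^a\big|=o_P(k),\qquad 0\le a\le3.
$$
Thus $(s_0,s_1,s_2,s_3)\to(M_1,0,c_KM_1,0)$. This proves (2.1), the bound on the weights and their approximation by $w_i^*$. Finally,
$$
\frac1{k_I}\sum_{i\in I} w_iD_i^2=H^2\,\frac{s_2^2-s_1s_3}{s_0s_2-s_1^2}=c_KH_*^2+o_P(r^2).\qquad\square
$$

### Proof of Lemma 4.4

We keep the preceding notation and work on events whose probability tends to one. Choose $\eta$ such that $\chi'\ge1/2$ on $[-\eta,\eta]$, and take $\delta$ from (R3).

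The reparametrization $\psi=\chi^{-1}\circ\widehat\chi$ is defined on $[-H,H]$, with values in $[-\eta,\eta]$. It satisfies
$$
\psi(0)=0,\qquad \chi'(\psi)\psi'=\widehat\chi',\qquad \chi'(\psi)\psi''=\widehat\chi''-\chi''(\psi)(\psi')^2 .
$$
So $\psi'\to1$ and $\psi''\to0$ uniformly on $[-H,H]$, in probability. Uniformly over the neighbors, therefore, $\psi(D_i)=\psi'(0)D_i+o_P(r^2)$. By (2.1) and Lemma 4.3,
$$
\frac1{k_I}\sum w_i\psi(D_i)=o_P(r^2),\qquad \frac1{k_I}\sum w_i\psi(D_i)^2=c_KH_*^2+o_P(r^2),
$$
where the sums run over the neighbors.

We claim that, for every neighbor and $a=0,1,2$,
$$
\sup_y\big|\partial_y^ag(y|Z_i)-\partial_y^ag(y|z+\psi(D_i))\big|\le C\,\bar e(X_i).
$$
If $\bar e(X_i)\ge\delta/2$, this follows from the boundedness in (H2). Otherwise (6.6) gives $\|F(Z_i)-F(z)\|_*\le\delta/2+N(\widehat F)H<\delta$. By (R3), $F(Z_i)=F(z+t_i)$ for some $|t_i|<\eta$, and so $g(\cdot|Z_i)=g(\cdot|z+t_i)$. Applying $\Lambda$ in (6.6) gives $|\chi(t_i)-\widehat\chi(D_i)|\le C\bar e(X_i)$. Hence $|t_i-\psi(D_i)|\le2C\bar e(X_i)$, and the claim follows from (H2).

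By the claim and Lemma 4.3, replacing $Z_i$ with $z+\psi(D_i)$ changes $m_I^{(a)}$ by $o_P(n^{-1/4})$, uniformly in $y$. The first assertion now follows from (H2) and (2.1).

For the second, recall that $\partial_yg(\mu|z)=0$ and $\int tL(t)\,dt=0$. Taylor's formula gives
$$
\int L(t)\,\partial_yg(\mu-ht|z+s)\,dt=s\,\partial_y\partial_zg+\tfrac12s^2\,\partial_y\partial_z^2g+\tfrac12c_Lh^2\,\partial_y^3g+o(s^2+h^2),
$$
with derivatives taken at $(\mu,z)$. Put $s=\psi(D_i)$ and take the weighted average. □

### Proof of Lemma 4.5

Let $m$ be the average of the one or two functions $m_I$. Then $\widehat g=m+\nu$, where $\nu$ is the average of the functions
$$
\nu_I(y)=\frac1{k_Ih}\sum_{i\in I}w_i\Big\{L\Big(\frac{y-Y_i}h\Big)-\mathbb E\Big[L\Big(\frac{y-Y_i}h\Big)\Big|X_i\Big]\Big\}.
$$

*Step 1: the noise.* For each $I$ separately, condition on the data outside $I$ and on $(X_i)_{i\in I}$. Write $\mathbb E_I$ for the conditional expectation. The weights in $I$ are then fixed, and the summands are independent and centered.

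On the event $\max_{i\in I}|w_i|\le C$, both $\mathbb E_I\nu_I^{(a)}(y)^2$ and its integral over $y\in\mathbb R$ are at most $C/(kh^{1+2a})$, for $a\le3$. On an interval $Q$ of length $h$, any absolutely continuous $\varphi$ satisfies $\sup_Q\varphi^2\le\int_Q\{2h^{-1}\varphi^2+h(\varphi')^2\}$. Hence
$$
\mathbb E_I\sup_Q\nu_I^2\le\frac C{kh},\qquad \mathbb E_I\sup_Q(\nu_I'')^2\le\frac C{kh^5},\qquad \mathbb E_I\sup_{\mathbb R}\nu_I^2\le\frac C{kh^2}.
$$
The last bound is obtained by summing over a partition of $\mathbb R$.

*Step 2: localization.* By Lemma 4.4, (3.1) and (H5)(ii),
$$
m'(\mu)=\kappa B_n(x)+o_P(1/a_n)=O_P(1/a_n)=o_P(h).
$$
The rest of this step uses (H5)(ii) only through $m'(\mu)=o_P(h)$ and $kh^2\to\infty$.

The density $g(\cdot|z)$ is Lipschitz, so it vanishes at infinity, and its maximum over $S$ is well separated. Since $\widehat g\to g(\cdot|z)$ uniformly in probability, $\bar\mu\to\mu$ in probability.

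By Lemma 4.4, there is $\eta>0$ such that, with probability tending to one, $m''\le-\kappa/2$ on $[\mu-\eta,\mu+\eta]$ and $|m'(\mu)|\le\kappa h/8$. Then
$$
m(y)-m(\mu)\le-\kappa(y-\mu)^2/8\qquad\text{for }h\le|y-\mu|\le\eta.
$$
On this event, if $jh\le|\bar\mu-\mu|\le\min\{(j+1)h,\eta\}$ for some $j\geq1$, then $\nu(\bar\mu)-\nu(\mu)\ge\kappa j^2h^2/8$. Apply Step 1 and Markov's inequality to each $\nu_I$, and sum over $j\ge J$. For any integers $J=J_n\ge1$, we get
$$
\mathbb P(|\bar\mu-\mu|\ge Jh)\le\frac C{kh^5J^3}+o(1). \tag{6.8}
$$

*Step 3: linearization.* By (6.8) with $J=1$, we have $|\bar\mu-\mu|<h$ with probability tending to one. By Step 1 and Lemma 4.4, $\widehat g\to g(\mu|z)$ and $\widehat g''\to-\kappa$ uniformly on $[\mu-h,\mu+h]$, in probability. The equation $\widehat g'(\bar\mu)=0$ therefore gives
$$
(\kappa+o_P(1))\,a_n(\bar\mu-\mu)=\kappa\,a_nB_n(x)+\frac1{\sqrt{kh}}\sum_{i=1}^nw_i\xi_i+o_P(1).
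$$
Since $\mathbb E[\xi_i^2|X_i]\le Ch$, Lemma 4.3 gives, for each $I$,
$$
\mathbb E_I\Big(\frac1{\sqrt{kh}}\sum_{i\in I}(w_i-w_i^*)\xi_i\Big)^2\le\frac Ck\sum_{i\in I}(w_i-w_i^*)^2=o_P(1).
$$
So we may replace $w_i$ with $w_i^*$.

The summands of $\Sigma_n$ are independent, centered and bounded by $C/\sqrt{kh}\to0$. Uniformly for $|Z_i-z|\le H_*$, we have $h^{-1}\mathbb E[\xi_i^2|X_i]\to g(\mu|z)\int (L')^2$. By (R1), $(n/k)\,\mathbb E(w_i^*)^2\to M_2/M_1^2$. Thus $\operatorname{Var}\Sigma_n\to\sigma^2(x)$, and Lindeberg's theorem applies. Since $a_nB_n(x)=O(1)$, the expansion follows. □

### Proof of Theorem 4.2

Let $\Gamma$ be the covariance operator of $X$. Restrict $\mathfrak F$ to the support of $X$ and project $\theta$ onto it. We may then assume that all eigenvalues $\gamma_j$ of $\Gamma$ are positive. Coordinates below refer to an eigenbasis.

Put $c=\mathbb E[\tau(Y)Z]/\mathbb EZ^2$ and $\beta=c\theta$. Since $\mathbb E[X|Z]=Z\,\Gamma\theta/\mathbb EZ^2$, we have $\mathbb E[\tau(Y)X]=\Gamma\beta$. This is the identity of Brillinger [6]; see also Duan and Li [11].

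Put $\lambda=(n')^{-1/2}$, $Q=(\Gamma+\lambda)^{-1/2}$ and $\beta_\lambda=Q^2\Gamma\beta$. Let $W$ be the centered sample mean of $QX\{\tau(Y)-\langle\beta_\lambda,X\rangle\}$, and $B$ that of $QX\otimes QX$. Then
$$
\widehat\theta-\beta_\lambda=Q(\mathrm{Id}+B)^{-1}W .
$$
The Gaussian vector $QX$ has covariance at most $\mathrm{Id}$. The trace of this covariance is $d=\sum\gamma_j/(\gamma_j+\lambda)$, which is $o(1/\lambda)$ by dominated convergence. The Cauchy–Schwarz inequality and Gaussian fourth moments give, for deterministic $v$,
$$
\mathbb E\|W\|^2\le C\lambda^2d=o(\lambda),\qquad \mathbb E\|B\|_{HS}^2\le C\lambda^2d^2=o(1),
$$
$$
\mathbb E\langle v,W\rangle^2\le C\lambda^2\|v\|^2,\qquad \mathbb E\|Bv\|^2\le C\lambda^2d\,\|v\|^2 .
$$
Also $\|\Gamma^{1/2}(\beta-\beta_\lambda)\|^2=\lambda\sum\beta_j^2\lambda\gamma_j/(\lambda+\gamma_j)^2=o(\lambda)$. Hence
$$
\|\Gamma^{1/2}(\widehat\theta-\beta)\|=o_P(n^{-1/4}). \tag{6.9}
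$$

For a fixed $x$, take $v=Qx$. Then $\lambda\|v\|^2\to0$ by dominated convergence, and so
$$
\langle\widehat\theta-\beta_\lambda,x\rangle=\langle v,W\rangle-\langle Bv,(\mathrm{Id}+B)^{-1}W\rangle=o_P(\sqrt\lambda).
$$
To handle the bias at $x$, define for all $\lambda>0$
$$
b(\lambda,x)=\lambda^{-1/2}\langle\beta-\beta_\lambda,x\rangle=\sum_j\frac{\sqrt\lambda}{\lambda+\gamma_j}\,\beta_jx_j .
$$
Then
$$
\mathbb E\int_0^\infty b(\lambda,X)^2\,\frac{d\lambda}\lambda=\sum_j\beta_j^2\int_0^\infty\frac{\gamma_j\,d\lambda}{(\lambda+\gamma_j)^2}=\|\beta\|^2 .
$$
The operator $\lambda\partial_\lambda$ multiplies the $j$th term of $b$ by $\frac12-\frac{\lambda}{\lambda+\gamma_j}\in[-\frac12,\frac12]$. So the corresponding integral for $\lambda\partial_\lambda b$ is finite too.

For almost every $x$, the function $t\mapsto b(e^{-t},x)$ and its derivative are therefore square integrable on $\mathbb R$. Such a function tends to zero at infinity. For these $x$,
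$$
\langle\widehat\theta-\beta,x\rangle=o_P(n^{-1/4}). \tag{6.10}
$$

Take $U=\langle\widehat\theta,\cdot\rangle/c$ and $\widehat F=F$. Then (A1) is trivial, and $\Delta(v)\le Cn^{1/4}|\langle\widehat\theta-\beta,v\rangle|$. For a centered Gaussian pair $(A_1,A_2)$ with standard deviations $\sigma_1$ and $\sigma_2>0$,
$$
\mathbb E\big[|A_1|\,\big|\,A_2\big]\le\sigma_1(1+|A_2|/\sigma_2).
$$
Apply this under $\mathbb P_0$, with $A_1=\langle\widehat\theta-\beta,X\rangle$ and with $A_2=U(X)$ or $A_2=Z$. In both cases $\sigma_2^2\to\mathbb EZ^2>0$. Then (6.9) and (6.10) give (A2) along the whole sequence, and Lemma 4.5 completes the proof. □

### Proof of Theorem 4.3

Divide an orthonormal basis into blocks of sizes $d_j$, with projections $\Pi_j$. Let the coordinates of $X$ be independent centered normal variables, with variance $\gamma_j$ in block $j$. Give $\beta$ an independent prior of the same form, with variances $\pi_j$. The choices below satisfy $\sum d_j(\gamma_j+\pi_j)<\infty$, so $X$ and $\beta$ lie in $\mathfrak F$ almost surely.

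Fix $j$, and let $v$ be the image under $\Pi_j$ of the evaluation point. Condition on the sample, the evaluation point and the coordinates of $\beta$ outside block $j$. Then $\Pi_j\beta$ is Gaussian with precision matrix
$$
A=\pi_j^{-1}\mathrm{Id}+\sum_{i\le n}\Pi_jX_i\otimes\Pi_jX_i .
$$
The target $\mu$ is thus conditionally normal, with variance $\langle v,A^{-1}v\rangle\ge\|v\|^4/\langle v,Av\rangle$. Moreover $\mathbb E[\langle v,Av\rangle|v]=(\pi_j^{-1}+n\gamma_j)\|v\|^2$.

Bound the normal density by its maximum and use Jensen's inequality. Under the joint law of $\beta$ and the data, every estimator satisfies
$$
\mathbb P\big(b_n|\check\mu_n-\mu|\le j\big)\le\frac j{b_n}\Big\{(\pi_j^{-1}+n\gamma_j)\,\mathbb E\|v\|^{-2}\Big\}^{1/2}. \tag{6.11}
$$

For (i), choose increasing $n_j\ge4^j$ with $b_{n_j}\ge2^jn_j^{1/4}$. Take $\gamma_j=\pi_j=n_j^{-1/2}$ and $d_j=2+\lceil2^{-j}n_j^{1/2}\rceil$. Then $d_j\gamma_j\le2^{2-j}$, and $\mathbb E\|v\|^{-2}=\{\gamma_j(d_j-2)\}^{-1}\le2^j$. At $n=n_j$, the right side of (6.11) is at most $j2^{(1-j)/2}$.

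For (ii), choose increasing $n_j\ge2^j$ with $b_{n_j}\ge4^j$. Take $d_j=1$, $\gamma_j=1/n_j$ and $\pi_j=2^{-j}$, and let $x$ have coordinates $2^{-j/2}$. At $n=n_j$, the right side of (6.11) is at most $j2^{1-j}$.

Both bounds are summable. By Fubini's theorem, for almost every $\beta$ under the prior, $\mathbb P_\beta(b_{n_j}|\check\mu_{n_j}-\mu|\le j)\to0$. Any such $\beta\neq0$ has the required property. □

## 7. Conclusion and Perspectives

Under (H1)–(H5), the k-NN local linear estimator of the conditional mode keeps its known-index limit law when the index is estimated by cross-fitting, in measure over the regular points. This gives confidence intervals that depend only on the data. The rate $n^{1/4}$ is attained, and it is the fastest that can be guaranteed without further conditions on the index or the design.

Three questions remain. For non-Gaussian designs, we do not know whether convergence in measure can be strengthened to convergence at almost every point. The criterion (2.3) is not convex, and we make no claim about the cost of minimizing it. Finally, we have not treated data-driven choices of $(k,h)$ or estimators without sample splitting.
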